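\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf How Many Couples Must Be Kept?\\ Sharp List Sizes for Kendall Interaction Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kendall Interaction Filter (KIF) of Anzarmou, Mkhadri and Oualkacha ranks couples of predictors by comparing their within-class and pooled Kendall's $\tau$. Its sure screening theorem does not bound the number of couples retained. We determine this number up to absolute constants, for $p$ continuous predictors, $K$ roughly balanced classes, and relevant couples of score at least $\delta$, where $\delta$ is below an absolute constant. If the pooled Kendall matrix has norm at most $\lambda$, with $\lambda\ge2$, then every screening procedure, at every sample size, must in the worst case keep order $\min\{p^2,p\lambda K^2/\delta^2\}$ couples. This holds even when the label is a function of a single couple. KIF attains the bound once $n\delta^2/K^2$ is large compared with $\log(Kp)$. Suppose further that the predictors have the copula of a Gaussian scale mixture whose correlation matrix is nonsingular with norm at most $\lambda$, and that the label depends on at most $q$ predictors, $q\ge2$. For the same sample sizes, the worst-case list size of KIF is then of order $\min\{p^2,\lambda^2\min(q,\log K)^2/\delta^2\}$.
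\end{abstract}

\noindent{\it Keywords:} Interaction screening; Kendall's $\tau$; Minimax lower bound; Model size; Nontransitive dice.

\section{Introduction}

A screening method should keep what is relevant and discard most of the rest. The sure screening property expresses only the first requirement, since a rule that keeps everything satisfies it. The second requirement is more demanding for interactions than for main effects, because there are $p(p-1)/2$ candidates. In this paper we ask how short the retained list can be when relevant couples are known to have a large Kendall interaction score.

\subsection{Related work}

\citet{AMO} introduced the Kendall Interaction Filter (KIF) for classification with $K$ classes. With no model or moment assumption, they proved that thresholding its scores retains every couple whose population score exceeds a multiple of $n^{-r}$. They did not bound the size of the thresholded set, and in applications they keep the $\lceil n/\log n\rceil$ highest scoring couples. Their ranking theorem supports such a rule only under their condition (C5), which assumes that all relevant couples outscore all others in the population.

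For marginal screening, the size of the list is usually controlled by the largest eigenvalue $\lambda$ of the covariance matrix of the predictors. With signals of order $n^{-r}$ and $\lambda=O(n^\theta)$, \citet{FL} reduce a linear model to fewer than $n$ variables when $2r+\theta<1$. \citet{FS} obtain the bound $O(n^{2r}\lambda)$ in generalized linear models. The closest result for interactions is that of \citet{FKLL}. In a quadratic regression model, their interaction pursuit keeps $O(n^{4r}\lambda^2)$ couples, where the signal is measured on single variables and $\lambda$ refers to the squared predictors. These are upper bounds for particular methods under regression models. We know of no such bound for KIF, and of no lower bound on list size under its signal condition.

Kendall's $\tau$ is a correlation between signs. For independent predictors, our upper bound in terms of $\log K$ follows from the level-two inequality for Boolean functions \citep[Section 9.5]{OD}. For signs of dependent Gaussian variables, \citet{HL} introduced a sub-Gaussian condition. \citet{BK} and \citet{ZV} proved concentration bounds that involve the condition number, and \citet{CC} bound the variance of quadratic forms under a separation condition. We want to assume only a bound on the largest eigenvalue, and we use instead the entropy representation of \citet{Fo} and \citet{Le}.

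\subsection{Our proposal}

We construct two families of examples and prove that each is extremal up to constants.

The first family is model-free. The pooled Kendall matrix has norm at most $\lambda$, no predictor has a main effect, and the label is a function of one couple of score at least $\delta$. Nevertheless, no procedure can reliably retain that couple with fewer than order $\min\{p^2,p\lambda K^2/\delta^2\}$ candidates. KIF attains this order when the sample is large enough. Its list size therefore cannot be improved in this class, and an eigenvalue condition alone cannot bring the list below order $p$.

The second family has Gaussian predictors. It shows that KIF can rank order $\min\{p^2,\lambda^2\min(q,\log K)^2/\delta^2\}$ irrelevant couples above all the relevant ones, where $q$ bounds the number of predictors on which the label depends. We prove a matching upper bound for copulas of Gaussian scale mixtures. For these copulas and $p\ge n$, keeping $\lceil n/\log n\rceil$ couples is uniformly valid exactly when $2r+2\theta<1$, under the growth conditions of \citet{AMO}.

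Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the examples. A discussion follows, and the proofs are in the appendices.

\section{Methodology}

Let $\bm X=(X_1,\dots,X_p)^\top$ have continuous marginal distributions, and let $Y\in\{1,\dots,K\}$ with $\pi_k=\Prob(Y=k)>0$. A tilde denotes an independent copy. With signs taken coordinatewise, put
\[
\bm s=\sgn(\bm X-\tilde{\bm X}),\qquad T=\E[\bm s\bm s^\top],\qquad T_k=\E[\bm s\bm s^\top\mid Y=\tilde Y=k].
\]
Thus $T$ is the pooled Kendall matrix and $T_k$ is the Kendall matrix of class $k$. The KIF score of a couple $(j,l)$, $j<l$, is
\[
w_{j,l}=\sum_{k=1}^K\pi_k\,\big|(T_k)_{jl}-T_{jl}\big|.
\]
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. Minkowski's inequality gives
\begin{equation}\label{mink}
\Big(\sum_{j<l}w_{j,l}^2\Big)^{1/2}\le\sum_{k=1}^K\pi_k\|T_k-T\|_F .
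\end{equation}

Given $n$ independent observations, the empirical score $\hat w_{j,l}$ uses the class frequencies and the sample Kendall coefficients. The coefficient of a class with fewer than two observations is set to $0$. For a signal level $\delta>0$ we consider
\begin{itemize}
\item $\bm S_\delta=\{(j,l):w_{j,l}\ge\delta\}$, which contains the relevant couples under the signal condition (C2) of \citet{AMO};
\item $\hat{\bm S}=\{(j,l):\hat w_{j,l}>\delta/2\}$, their thresholded set;
\item $\hat{\bm S}_D$, the $D$ couples with the highest empirical scores, with ties broken arbitrarily.
\end{itemize}
If $|\hat{\bm S}|\le D$, then $\hat{\bm S}\subseteq\hat{\bm S}_D$. A \emph{procedure of size $D$} is any rule, possibly randomized, that maps the sample to a set of at most $D$ couples.

As in the definition of the active set in \citet{AMO}, relevance refers to the conditional law of $Y$ given $\bm X$. A couple can have a positive score although this law involves neither of its members. For a toy example, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, let $\Psi=2\Phi-1$, and put
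\begin{equation}\label{gt}
g_t(x)=\sgn(x)\sgn(|x|-t).
\end{equation}
Take $X_1,X_2$ independent and standard normal, and let the class be $g_t(X_1)g_t(X_2)$, where $\Psi(t)=1/\sqrt2$. Obtain $X_3$ and $X_4$ by adding independent Gaussian noise of large variance to $X_1$ and $X_2$. The calculation in Appendix E gives $w_{1,2}=0<w_{3,4}$. Our question is how many such competitors there can be.

\section{Theoretical results}

We begin with three lemmas. The first passes from population scores to lists. Put
\[
\alpha_n=6Kp^2\exp\big(-n\delta^2/(648K^2)\big).
\]

\begin{lemma}\label{L1}
With probability at least $1-\alpha_n$, both of the following hold.
\begin{itemize}
\item[i.] $\bm S_\delta\subseteq\hat{\bm S}$ and $|\hat{\bm S}|\le36\,\delta^{-2}\sum_{j<l}w_{j,l}^2$.
\item[ii.] If $D\le|\bm S_{2\delta}|$, then $\hat{\bm S}_D$ contains no couple with $w_{j,l}\le\delta$.
\end{itemize}
\end{lemma}

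The second lemma stores the label in a chosen couple without changing any Kendall coefficient. The idea of hiding a variable in the fine digits of another is taken from \citet{SP}.

\begin{lemma}\label{L2}
Suppose that under $P_0$ we have $\bm X=\bm F+\bm U$, where $\bm F$ has integer coordinates and $\bm U$ is uniform on $(0,1)^p$ and independent of $(\bm F,Y)$. For every couple $(j,l)$, every $n$ and every $\varepsilon>0$, there is a finite family $(P_\phi)$ of laws of $(\bm X,Y)$ such that:
\begin{itemize}
\item[i.] under each $P_\phi$, the label $Y$ is a function of $(X_j,X_l)$;
\item[ii.] each $P_\phi$ agrees with $P_0$ once either $X_j$ or $X_l$ is deleted;
\item[iii.] each $P_\phi$ has the same matrices $T,T_1,\dots,T_K$ as $P_0$;
\item[iv.] the average of the laws $P_\phi^{\otimes n}$ is within $\varepsilon$ of $P_0^{\otimes n}$ in total variation.
\end{itemize}
\end{lemma}

The third lemma bounds the effect of a drift on a Gaussian Kendall matrix. For a correlation matrix $\Sigma$, let $T(\Sigma)$ have entries $\frac2\pi\arcsin\Sigma_{jl}$. This is the second moment matrix of the signs of a $\mathcal N(0,\Sigma)$ vector. The arcsine series writes it as a convex combination of entrywise powers of $\Sigma$. The Schur product theorem then gives the standard bound $\|T(\Sigma)\|\le\|\Sigma\|$; see \citet{WZ}.

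\begin{lemma}\label{L3}
Let $\Sigma$ be a nonsingular correlation matrix with $\|\Sigma\|\le\lambda$. On a filtered probability space, let $\bm B$ be a Brownian motion with covariance $t\Sigma$ at time $t$. Let $\bm u$ be progressively measurable, with $\mathcal E=\E\int_0^1|\bm u|^2dt<\infty$. Then $\bm s=\sgn\big(\bm B(1)+\int_0^1\bm u\,dt\big)$ satisfies
\[
\big\|\E[\bm s\bm s^\top]-T(\Sigma)\big\|_F\le146\sqrt{\lambda\mathcal E}+169\,\mathcal E .
\]
\end{lemma}

The lemmas are proved in Appendices A, B and C. We use the following conditions.
\begin{itemize}
\item[(A1)] $1/(2K)\le\pi_k\le2/K$ for all $k$.
\item[(A2)] $\|T\|\le\lambda$.
\item[(A3)] $X_j=f_j(RG_j)$ for all $j$. Here each $f_j$ is strictly increasing, $R>0$ is independent of $\bm G\sim\mathcal N(0,\Sigma)$, and $\Sigma$ is a nonsingular correlation matrix with $\|\Sigma\|\le\lambda$.
\item[(A4)] There is a set $J$ of at most $q$ indices such that $Y$ and $\bm X$ are independent given $\bm X_J$.
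\end{itemize}
Condition (A1) is condition (C1) of \citet{AMO} with fixed constants, and (A2) is the rank version of the usual eigenvalue condition. Condition (A3) concerns the pooled law of the predictors. It covers Gaussian and Student copulas with arbitrary continuous margins, and it implies (A2).

In what follows, $p\ge4$, $K\ge2$, $q\ge2$, $\lambda\ge2$ and $0<\delta\le\delta_0$. The numbers $\delta_0$, $c$ and $C$ are positive absolute constants, and the last two may change from line to line.

Let $\mathcal P$ be the class of laws that satisfy (A1) and (A2) and have three further properties. Each single predictor is independent of $Y$. Exactly one couple, denoted $e(P)$, determines $Y$. The score of that couple is at least $\delta$.

\begin{theorem}[Model-free list size]\label{T1}
Let $D_1=\min\{p^2,\ p\lambda K^2/\delta^2\}$.
\begin{itemize}
\item[i.] For every $n$ and every procedure $\mathcal S$ of size $D$,
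\[
\inf_{P\in\mathcal P}\ \Prob_P\big(e(P)\in\mathcal S\big)\le C\,D/D_1 .
\]
Moreover, some law in $\mathcal P$ has $|\bm S_\delta|\ge cD_1$.
\item[ii.] Under (A1) and (A2), with probability at least $1-\alpha_n$, we have $\bm S_\delta\subseteq\hat{\bm S}$ and $|\hat{\bm S}|\le CD_1$.
\end{itemize}
\end{theorem}

Theorem \ref{T1} is proved in Appendix D. The factor $K^2$ appears because Kendall's $\tau$ compares two observations, which both fall in class $k$ with probability $\pi_k^2$. Covariance matrices satisfy the stronger relation $\sum_k\pi_k\Sigma_k\preceq\Sigma$, and for them the same argument would give $K$. Part i shows that for Kendall's $\tau$ the additional factor is unavoidable.

Under (A3) the list size is bounded independently of $p$, and it grows at most like $\log^2K$ with the number of classes.

\begin{theorem}[List size for Gaussian scale mixtures]\label{T2}
Let
\[
D_2=\min\big\{p^2,\ \lambda^2\min(q,\log K)^2/\delta^2\big\}.
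\]
\begin{itemize}
\item[i.] There is a law with Gaussian $\bm X$ that satisfies (A1), (A3) and (A4) with $|J|\ge2$, and has the following properties. Each single predictor is independent of $Y$. Every couple within $J$ has score exactly $\delta$. At least $cD_2$ couples disjoint from $J$ have score at least $2\delta$. Consequently, if $D\le cD_2$, then with probability at least $1-\alpha_n$ the list $\hat{\bm S}_D$ contains no couple within $J$.
\item[ii.] Under (A3) and (A4), for arbitrary class probabilities,
\[
\sum_{j<l}w_{j,l}^2\le C\lambda^2\min(q,\log K)^2 .
\]
Consequently, with probability at least $1-\alpha_n$, we have $\bm S_\delta\subseteq\hat{\bm S}$ and $|\hat{\bm S}|\le CD_2$.
\end{itemize}
\end{theorem}

Theorem \ref{T2} is proved in Appendix E. We now apply both theorems under the growth conditions (C2)--(C4) of \citet{AMO}.

\begin{corollary}[Keeping $\lceil n/\log n\rceil$ couples]
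Let $\delta=an^{-r}$ with $0<a\le\delta_0$, and let $K=O(n^d)$, where $r,d\ge0$ and $r+d<1/2$. Suppose that $p\ge n$, that $\log p=o(n^{1-2(r+d)})$, and that $\lambda=2n^\theta$ with $\theta\ge0$. Put $D=\lceil n/\log n\rceil$.
\begin{itemize}
\item[i.] For any procedures $\mathcal S$ of size $D$, $\inf_{P\in\mathcal P}\Prob_P(e(P)\in\mathcal S)\to0$.
\item[ii.] If $2r+2\theta<1$, then $\Prob(\bm S_\delta\subseteq\hat{\bm S}_D)\to1$, uniformly over the laws that satisfy (A3).
\item[iii.] If $2r+2\theta\ge1$, there are laws satisfying (A1) and (A3) under which $Y$ depends on a single couple, of score $\delta$, and $\hat{\bm S}_D$ misses that couple with probability tending to $1$.
\end{itemize}
\end{corollary}

To see this, note that $\alpha_n\to0$. Part i follows from $D_1\ge cp\ge cn$. For part ii take $q=p$, so that $D_2=O(n^{2r+2\theta}\log^2n)=o(D)$. For part iii take $q=2$, so that $D_2\ge cn$.

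\section{Least favorable settings}

The scores in both settings can be computed exactly, so no simulation is involved.

\subsection{Setting 1: nontransitive dice}

We need strong association inside every class and almost none in the pooled population. We obtain it from distributions that beat one another cyclically. The rows of the $3\times3$ magic square,
\[
A_0=\{2,4,9\},\qquad A_1=\{1,6,8\},\qquad A_2=\{3,5,7\},
\]
are a classical example \citep{Ga}: for $\theta\in\F_3$, the set $A_\theta$ beats $A_{\theta+1}$ in five of the nine comparisons. Put $f_\theta=\mathbf 1_{A_\theta}-1/3$ on $\{1,\dots,9\}$.

We assign these dice to predictors through the quadratic phases used to build mutually unbiased bases \citep{WF}. Let $\F$ be the field with $N$ elements, where $N\ge\max(9,K)$ is a power of $3$, and let $\tr:\F\to\F_3$ be its trace. For $\xi=(\xi_1,\xi_2)\in\F^2$ put
\[
\theta_\xi(x)=\tr(\xi_1x+\xi_2x^2).
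\]
Let $H$ contain one element of each pair $\{a,-a\}$ with $a\in\F\setminus\{0\}$. List $\F\times H$ so that the second coordinate runs cyclically through $H$. Repeat this list $\lfloor\lambda\rfloor$ times, and let $\xi^1,\dots,\xi^m$ be its first
\[
m=\min\big\{p,\ \lfloor\lambda\rfloor N(N-1)/2\big\}
\]
terms. Finally, let $L=N/K$, and partition $\F$ into sets $\Omega_1,\dots,\Omega_K$ of sizes $L_k\in\{\lfloor L\rfloor,\lceil L\rceil\}$.

Draw $Y$ with $\pi_k=L_k/N$. Given $Y=k$, generate a block of $m$ predictors as follows.
\begin{itemize}
\item Draw $x$ uniformly from $\Omega_k$, and independently a uniform sign $W$.
\item Given $(x,W)$, draw $F_1,\dots,F_m\in\{1,\dots,9\}$ independently, with
\[
\Prob(F_j=i\mid x,W)=\tfrac19\big(1+Wf_{\theta_{\xi^j}(x)}(i)\big).
\]
\item Set $X_j=F_j+U_j$, where the $U_j$ are independent and uniform on $(0,1)$.
\end{itemize}
Take $\lfloor p/m\rfloor$ such blocks, independent given $Y$. The remaining predictors are independent and uniform on $(1,10)$. Call this law $P_0$. Appendix D chooses $N$ and the partition, and then applies Lemma \ref{L2}.

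\subsection{Setting 2: Gaussian proxies}

Define $t>0$ by $\Psi(t)^2=(1-\sqrt{2\delta})/2$, let $\beta=30\sqrt\delta$, and put
\[
h=\min\big\{q,\ 1+\lfloor\log_2K\rfloor,\ \lfloor p/2\rfloor\big\},\qquad
m=\min\big\{\lfloor\lambda/(8\beta^2)\rfloor,\ \lfloor p/h\rfloor-1\big\}.
\]
Let $X_1,\dots,X_h$ be independent and standard normal, and let $J=\{1,\dots,h\}$. Give each $X_i$ a set of $m$ \emph{proxies} of the form $\beta X_i+\sqrt{1-\beta^2}\,\varepsilon$, with independent standard normal noises $\varepsilon$. The remaining predictors are independent and standard normal.

Let $\sigma_i=g_t(X_i)$, with $g_t$ as in (\ref{gt}). The label records $(\sigma_1,\dots,\sigma_h)$ up to a global change of sign, which gives $K_0=2^{h-1}\le K$ equally likely values. Using independent randomization, split each value into $\lfloor K/K_0\rfloor$ or $\lceil K/K_0\rceil$ equally likely classes, so that there are $K$ classes in total.

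\section{Discussion}

The sure screening property of KIF is model-free, but a short list requires more than an eigenvalue condition. Take $K=2$, $q=2$, $\lambda=2$ and a fixed small $\delta$. Under (A3) a bounded number of couples suffices. Under (A2) alone, every procedure needs a number proportional to $p$.

One may prefer to call a couple relevant whenever its score is positive. The two theorems then give the exact order of the largest possible $|\bm S_\delta|$. They show that sparsity at level $\delta$ is automatic under (A3) and can fail under (A2).

The results have several limits. The functions that determine the label in Theorem \ref{T1} oscillate on a scale that shrinks with $n$. The conditions of \citet{AMO} allow this, but a smoothness assumption might let other procedures use shorter lists. The lower bound of Theorem \ref{T2} concerns the KIF ranking only. We have not optimized the constants, and our $\delta_0$ is very small. Predictors with ties are not covered.

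\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}

Inequality (C.5) of \citet{AMO}, which needs no condition on the class probabilities, implies that for all $\epsilon>0$,
\[
\Prob\Big(\max_{j<l}|\hat w_{j,l}-w_{j,l}|>\epsilon\Big)\le6Kp^2\exp\big(-n\epsilon^2/(72K^2)\big).
\]
So with probability at least $1-\alpha_n$, every error is at most $\delta/3$. On this event, $w\ge\delta$ implies $\hat w>\delta/2$, and $\hat w>\delta/2$ implies $w>\delta/6$. This proves i. Also, $w\ge2\delta$ implies $\hat w\ge5\delta/3$, whereas $w\le\delta$ implies $\hat w\le4\delta/3$. This proves ii. \done

\section{Proof of Lemma 2}

Let $Q$ be a multiple of $K$ with $n^2/Q\le\varepsilon$. The variable $I=\lceil Q|2U_j-1|\rceil$ is uniform on $\{1,\dots,Q\}$. For a permutation $\phi$ of this set, define $P_\phi$ by replacing $U_l$ with
\[
U_l^\phi=\frac{\big((Y+\phi(I))\bmod K\big)+U_l}{K}.
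\]

i. The fractional parts of $X_j$ and $X_l$ are $U_j$ and $U_l^\phi$, and $Y\equiv\lfloor KU_l^\phi\rfloor-\phi(I)\pmod K$.

ii. The claim is clear if $X_l$ is deleted. The residue $\phi(I)\bmod K$ is uniform and depends only on $U_j$. Hence $U_l^\phi$ is uniform and independent of $(\bm F,Y,(U_i)_{i\ne j,l})$, which gives the claim when $X_j$ is deleted.

iii. By ii, only the entry $(j,l)$ needs checking. On $\{F_j\ne\tilde F_j\}$, the product $s_js_l$ is a function of $(\bm F,\tilde{\bm F},U_l^\phi,\tilde U_l^\phi)$. The joint law of these variables with $(Y,\tilde Y)$ is unchanged by the replacement. On $\{F_j=\tilde F_j\}$, apply the measure-preserving map $(U_j,\tilde U_j)\mapsto(1-U_j,1-\tilde U_j)$. It reverses $s_j$ and fixes $I$, $\tilde I$, $s_l$, $Y$ and $\tilde Y$. This event therefore contributes zero to each coefficient, under $P_\phi$ as under $P_0$.

iv. Draw $\phi$ uniformly. The values $I_1,\dots,I_n$ in the sample are distinct except with probability at most $\binom n2/Q$. When they are distinct, $\phi(I_1),\dots,\phi(I_n)$ is a sample without replacement. Its law is within $\binom n2/Q$ in total variation of that of independent uniform variables. Using independent uniform variables in their place produces exactly $P_0^{\otimes n}$. The total distance is thus at most $n^2/Q$. \done

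\section{Proof of Lemma 3}

We follow the conditional mean of each sign in time, as in the stochastic calculus approach to noise stability of \citet{El}. Let $\bm Z(t)=\bm B(t)+\int_0^t\bm u$ and $\epsilon_j^2=\E\int_0^1u_j^2dt$. For $t<1$ put
\[
x_j=\frac{Z_j(t)}{\sqrt{1-t}},\qquad m_j=\Psi(x_j),\qquad a_j=\frac{2\varphi(x_j)}{\sqrt{1-t}},\qquad b_j=a_j\sqrt{1+x_j^2}.
\]
For smooth $F$, It\^o's formula gives
\begin{equation}\label{ito}
dF(x_j)=\frac{F'(x_j)}{\sqrt{1-t}}\,dZ_j+\frac{F''(x_j)+x_jF'(x_j)}{2(1-t)}\,dt .
\end{equation}
In particular $dm_j=a_j\,dZ_j$. Since $\epsilon_j<\infty$, the law of $Z_j(1)$ is absolutely continuous \citep[Proposition 1]{Le}. Hence $m_j(t)\to s_j$ almost surely as $t\to1$.

Call $j$ \emph{light} if $\epsilon_j\le1$. In Steps 1 and 2 we fix a light index and omit it from the notation.

\medskip\noindent\emph{Step 1: $\E\int_0^1b^2dt\le25$.}
Let $g(x)=\int_0^x(1+y^2)\varphi(y)dy$ and $F(x)=\int_0^x\varphi(y)g(y)dy$. Then $|g|\le1$, $0\le F\le1/2$, and $F''+xF'=(1+x^2)\varphi^2$. By (\ref{ito}),
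\[
dF(x)=\tfrac12g(x)\,a\,dZ+\tfrac18b^2dt .
\]
For $t<1$ the number $y^2=\E\int_0^tb^2$ is finite. Taking expectations and using Cauchy--Schwarz gives $y^2/8\le1/2+\epsilon y/2$. Thus $y\le2+2\sqrt2<5$, and we let $t\to1$.

\medskip\noindent\emph{Step 2: the drift part is small.}
Write $m=M+V$, where $M(t)=\int_0^ta\,dB$ and $V(t)=\int_0^tau$. By Step 1, both extend to $t=1$ and $M$ is a square integrable martingale. We claim that
\begin{equation}\label{V}
\E V(1)^2\le169\,\epsilon^2 .
\end{equation}
Let $\psi=\min(|V|,1)$ and $A=\E\int_0^1\psi^2a^2dt\le25$. The process $\psi^2$ is absolutely continuous, with $|d\psi^2/dt|\le2\psi a|u|$. Also,
\[
d(1-m^2)=-2ma\,dB-2mau\,dt-a^2dt .
\]
The product $(1-m^2)\psi^2$ is nonnegative and starts at $0$. Applying the product rule and taking expectations yields
\[
A\le4\,\E\int_0^1\psi a|u|\,dt\le4\epsilon\sqrt A .
\]
Hence $A\le16\epsilon^2$, and $\E\psi(1)^2\le2\epsilon\sqrt A\le8\epsilon^2$.

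Since $|M+V|\le1$, we have $\psi=1$ whenever $|M|>2$. The function $(|y|-2)_+^2$ has a Lipschitz derivative, so It\^o's formula applies to it and gives
\[
\E\big(|M(1)|-2\big)_+^2=\E\int_0^1\mathbf 1\{|M|>2\}\,a^2dt\le A .
\]
Finally, $|V|\le3\psi+(|V|-3)_+\le3\psi+(|M|-2)_+$. The $L^2$ norm of $V(1)$ is therefore at most $(3\sqrt8+4)\epsilon\le13\epsilon$, which proves (\ref{V}).

From now on, $M_j$ and $V_j$ denote the values at time $1$. If $j$ is not light, we set $M_j=0$ and $V_j=s_j$. Then $\bm s=\bm M+\bm V$, and (\ref{V}) holds for every index.

\medskip\noindent\emph{Step 3: the martingale part has nearly the right covariance.}
We show that for all $j$ and $l$,
\begin{equation}\label{MM}
\big|\E M_jM_l-T(\Sigma)_{jl}\big|\le8\,|\Sigma_{jl}|\,(\epsilon_j+\epsilon_l).
\end{equation}
If one of the indices is not light, this follows from $|T(\Sigma)_{jl}|\le|\Sigma_{jl}|$. If $j=l$ is light, then $1=\E s_j^2=\E M_j^2+2\E\int m_ja_ju_j\,dt$, and the last term is at most $10\epsilon_j$ in absolute value.

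Now let $j\ne l$ be light, and put $\rho=\Sigma_{jl}\in(-1,1)$. For $\bm G\sim\mathcal N(0,\Sigma)$ define
\[
\Gamma(t,z_j,z_l)=\operatorname{Cov}\big(\sgn(z_j+\sqrt{1-t}\,G_j),\ \sgn(z_l+\sqrt{1-t}\,G_l)\big).
\]
The expected product of these two signs solves the backward heat equation of $(B_j,B_l)$, and the product of their means is $m_jm_l$. Along $\bm Z$ we therefore have
\[
d\Gamma=\partial_j\Gamma\,dZ_j+\partial_l\Gamma\,dZ_l-\rho\,a_ja_l\,dt,
\qquad
\partial_j\Gamma=a_j\Big[\Psi\Big(\frac{x_l-\rho x_j}{\sqrt{1-\rho^2}}\Big)-\Psi(x_l)\Big].
\]
The function $\Psi$ is odd, $1$-Lipschitz, bounded by $1$, and concave on $[0,\infty)$. Concavity gives $|\Psi(y/\sigma)-\Psi(y)|\le1-\sigma$ for $0<\sigma\le1$. Since $1-\sqrt{1-\rho^2}\le|\rho|$,
\[
|\partial_j\Gamma|\le a_j|\rho|\,(1+|x_j|)\le\sqrt2\,|\rho|\,b_j .
\]
At time $0$ we have $\Gamma=T(\Sigma)_{jl}$, and $|\Gamma|\le(1-m_j^2)^{1/2}\to0$ as $t\to1$. Also $\E M_jM_l=\rho\,\E\int a_ja_l\,dt$. Taking expectations,
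\[
\E M_jM_l-T(\Sigma)_{jl}=\E\int_0^1\big(u_j\partial_j\Gamma+u_l\partial_l\Gamma\big)dt .
\]
By Step 1, the right side is at most $5\sqrt2\,|\rho|(\epsilon_j+\epsilon_l)$ in absolute value. This proves (\ref{MM}).

\medskip\noindent\emph{Step 4: summation.}
We have $\sum_l\Sigma_{jl}^2=(\Sigma^2)_{jj}\le\lambda$, so (\ref{MM}) gives
\[
\|\E\bm M\bm M^\top-T(\Sigma)\|_F\le16\sqrt{\lambda\mathcal E}.
\]
For any vector $\bm v$, the It\^o isometry and Step 1 give
\[
\E(\bm v^\top\bm M)^2\le\lambda\sum_{j\text{ light}}v_j^2\,\E\int_0^1a_j^2dt\le25\lambda|\bm v|^2 .
\]
By Cauchy--Schwarz, $|\E[\bm MV_l]|^2\le25\lambda\,\E V_l^2$ for each $l$. Hence $\|\E\bm M\bm V^\top\|_F\le65\sqrt{\lambda\mathcal E}$. Finally, $\|\E\bm V\bm V^\top\|_F\le\E|\bm V|^2\le169\,\mathcal E$. Expanding $(\bm M+\bm V)(\bm M+\bm V)^\top$ completes the proof. \done

\section{Proof of Theorem 1}

We first prove ii. The matrix $\bm s\bm s^\top$ is positive semidefinite, so $\pi_k^2T_k\preceq T$ and $\|T_k\|\le4K^2\lambda$. Both $T_k$ and $T$ are positive semidefinite with trace $p$. Therefore
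\[
\|T_k-T\|_F^2\le\|T_k\|_F^2+\|T\|_F^2\le p\|T_k\|+p\|T\|\le5p\lambda K^2 .
\]
Now apply (\ref{mink}), Lemma \ref{L1}, and the trivial bound $|\hat{\bm S}|\le p^2$.

For i we use the law $P_0$ of Setting 1. It satisfies (A1). Averaging over $W$ shows that each $X_j$ is uniform on $(1,10)$ in every class, and is thus independent of $Y$. Since $|f_\theta|\le2/3$, the vector $\bm X$ has a positive density on $(1,10)^p$ in every class.

\medskip\noindent\emph{Step 1: the Kendall coefficients.}
Let $\omega=e^{2\pi\mathrm i/3}$ and $\chi(\theta)=\frac2{\sqrt3}\operatorname{Im}\omega^\theta$, so that $\chi(0)=0$ and $\chi(\pm1)=\pm1$. We have $\sum_{i'=1}^9\sgn(i-i')=2i-10$, and this sums to zero over each $A_\theta$. It follows that
\begin{align*}
\sum_{i,i'}\sgn(i-i')\big(1+Wf_\theta(i)\big)\big(1+\tilde Wf_{\tilde\theta}(i')\big)
&=W\tilde W\sum_{i\in A_\theta,\ i'\in A_{\tilde\theta}}\sgn(i-i')\\
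&=W\tilde W\chi(\tilde\theta-\theta).
\end{align*}
Put $\gamma=1/81$. Given the latent variables of both copies, the signs $s_j$ are independent with means
\[
\gamma\,W\tilde W\chi_j,\qquad\text{where }\ \chi_j=\chi\big(\theta_{\xi^j}(\tilde x)-\theta_{\xi^j}(x)\big).
\]
Different blocks have independent signs $W$, so $T$ and all the $T_k$ are block diagonal. For $j\ne l$ in one block, $(T_k)_{jl}=\gamma^2\E[\chi_j\chi_l\mid Y=\tilde Y=k]$. The identity $2\sin a\sin b=\cos(a-b)-\cos(a+b)$ gives
\begin{equation}\label{tk}
(T_k)_{jl}=\tfrac23\gamma^2\big(\Gamma_k(\xi^j-\xi^l)-\Gamma_k(\xi^j+\xi^l)\big),\qquad
\Gamma_k(\zeta)=\Big|\frac1{L_k}\sum_{x\in\Omega_k}\omega^{\theta_\zeta(x)}\Big|^2 .
\end{equation}
In the pooled population $x$ is uniform on $\F$. So the same formula, with the average taken over $\F$, gives $T_{jl}$.

\medskip\noindent\emph{Step 2: condition (A2).}
Let $\Delta=(\tilde x-x,\tilde x^2-x^2)$, so that $\chi_j=\chi(\tr(\xi^j\cdot\Delta))$. If $\Delta=0$, every $\chi_j$ vanishes. A nonzero value of $\Delta$ determines $\tilde x-x$ and $\tilde x+x$, and hence $(x,\tilde x)$. Each nonzero value therefore has pooled probability at most $N^{-2}$.

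For $\bm v\in\mathbb R^m$ let $\bar v_\xi=\sum_{j:\xi^j=\xi}v_j$. Each $\xi$ occurs at most $\lambda$ times, so $\sum_\xi\bar v_\xi^2\le\lambda|\bm v|^2$. Parseval's identity on $\F^2$ gives
\[
\E\Big(\sum_jv_j\chi_j\Big)^2\le\frac4{3N^2}\sum_{z\in\F^2}\Big|\sum_\xi\bar v_\xi\,\omega^{\tr(\xi\cdot z)}\Big|^2\le\frac43\lambda|\bm v|^2 .
\]
Hence $\|T\|\le1+\frac43\gamma^2\lambda\le\lambda$, for every partition.

\medskip\noindent\emph{Step 3: many scores are large.}
Call a couple in one block \emph{generic} if $\xi^j_2\ne\xi^l_2$. Each predictor shares its second coordinate with at most $(m-1)/2$ others in its block. So at least half of the couples in a block are generic.

Fix a generic couple, and put $\zeta=\xi^j-\xi^l$ and $\zeta'=\xi^j+\xi^l$. By the choice of $H$, each of $\zeta$, $\zeta'$, $2\zeta$, $2\zeta'$ and $\zeta\pm\zeta'$ has a nonzero second coordinate. The quadratic Gauss sum satisfies
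\begin{equation}\label{gauss}
\Big|\frac1N\sum_{x\in\F}\omega^{\theta_\xi(x)}\Big|=N^{-1/2}\qquad\text{whenever }\xi_2\ne0 .
\end{equation}
In particular $T_{jl}=0$.

Choose the partition uniformly at random among those with the prescribed sizes. We claim that there is an absolute constant $L_0\ge9$ such that, if $L\ge L_0$, then for every class and every generic couple,
\begin{equation}\label{anti}
\Prob\big(L_k|\Gamma_k(\zeta)-\Gamma_k(\zeta')|\le1/100\big)\le1/20 .
\end{equation}
We use the central limit theorem for sampling without replacement \citep{Ha} in the following form. Consider populations of $N$ uniformly bounded vectors whose covariance matrices tend to a nonsingular matrix $\Sigma_*$. If $\ell\to\infty$ and $\ell/N\to f<1$, then $\sqrt\ell$ times the centered mean of a sample of size $\ell$ converges in law to $\mathcal N(0,(1-f)\Sigma_*)$.

Suppose that (\ref{anti}) fails along a sequence with $L\to\infty$. Take as population the vectors $(\omega^{\theta_\zeta(x)},\omega^{\theta_{\zeta'}(x)})\in\mathbb C^2=\mathbb R^4$, for $x\in\F$. By (\ref{gauss}), its covariance matrix tends to $I_4/2$, and both complex coordinates of its mean have modulus $N^{-1/2}$. Pass to a subsequence along which $L_k/N\to f\le1/2$ and $\sqrt{L_k}$ times this mean converges.

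Then $(L_k\Gamma_k(\zeta),L_k\Gamma_k(\zeta'))$ converges in law to $(|Z|^2,|Z'|^2)$. Here $Z$ and $Z'$ are independent complex Gaussian variables, not necessarily centered, with densities at most $1/(\pi(1-f))\le2/\pi$. The annulus $\{a\le|z|^2\le b\}$ has area $\pi(b-a)$, so $|Z|^2$ has density at most $2$. The probability in (\ref{anti}) thus has upper limit at most $4/100$. This contradiction proves the claim.

By (\ref{anti}) and Markov's inequality, with probability at least $9/10$ the classes in which the event in (\ref{anti}) occurs have total mass at most $1/2$. In that case (\ref{tk}) and $L_k\le2L$ give
\[
w_{j,l}\ge\frac23\gamma^2\cdot\frac12\cdot\frac1{200L}=\frac{c_0}L,\qquad\text{where }c_0=\frac{\gamma^2}{600}.
\]
By averaging, some partition achieves this bound for at least $9/10$ of the generic couples. We use such a partition.

Take $\delta_0\le c_0/(3L_0)$, and let $N$ be the power of $3$ with $c_0/(3\delta)<N/K\le c_0/\delta$. Then $L\ge L_0$ and $c_0/L\ge\delta$. Also $\lfloor\lambda\rfloor N(N-1)/2\ge c\lambda K^2/\delta^2$. Under $P_0$ we therefore have
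\[
|\bm S_\delta|\ge\Big\lfloor\frac pm\Big\rfloor\cdot\frac9{20}\binom m2\ge\frac{pm}{20}\ge cD_1 .
\]

\medskip\noindent\emph{Step 4: the bound for all procedures.}
Let $\mathcal S$ have size $D$. Then $\sum_{e\in\bm S_\delta}\Prob_{P_0}(e\in\mathcal S)\le D$, so some $e\in\bm S_\delta$ satisfies $\Prob_{P_0}(e\in\mathcal S)\le D/(cD_1)$. Apply Lemma \ref{L2} to this couple.

By parts ii and iii of the lemma, each $P_\phi$ satisfies (A1) and (A2), has the same scores as $P_0$, and makes each single predictor independent of $Y$. The couple $e$ determines $Y$. Any other couple has the same joint law with $Y$ as under $P_0$. It has a positive density in every class, and so it does not determine $Y$. Thus $P_\phi\in\mathcal P$ and $e(P_\phi)=e$.

By part iv, some $\phi$ satisfies $\Prob_{P_\phi}(e\in\mathcal S)\le D/(cD_1)+\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. \done

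\section{Proof of Theorem 2}

In both parts, the statement about lists follows from the statement about scores by Lemma \ref{L1}.

\medskip\noindent\emph{Proof of i.}
Use Setting 2 with $\delta_0\le1/22500$. Then $\beta\le1/5$, $h\ge2$ and $m\ge1$. Conditions (A1) and (A4) hold by construction. Call $X_i$ together with its proxies the $i$th block. Its correlation matrix is nonsingular, with norm at most
\[
1+\beta\sqrt m+m\beta^2\le1+\sqrt{\lambda/8}+\lambda/8\le\lambda .
\]
So (A3) holds. The label is built from the products $\sigma_i\sigma_{i'}$. For fixed $i$, these products are independent of the $i$th block, because the other signs are independent and uniform. Hence each single predictor is independent of $Y$.

Let $X_j$ belong to block $i$ and have correlation $b\in\{\beta,1\}$ with $X_i$. Given $(\bm\sigma,\tilde{\bm\sigma})$, the blocks are independent. Exchanging the two copies shows that
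\[
\E[s_j\mid\bm\sigma,\tilde{\bm\sigma}]=\kappa(b)\,(\sigma_i-\tilde\sigma_i)/2
\]
for some number $\kappa(b)$. Multiplying by $\sigma_i$ and taking expectations gives
\[
\kappa(b)=2\,\E[\sigma_is_j]=2\,\E\Big[g_t(X_i)\,\Psi\Big(\frac{bX_i}{\sqrt{2-b^2}}\Big)\Big].
\]
Let $X_l$ belong to another block, with corresponding correlation $b'$. Then $T_{jl}=0$. Given $Y=\tilde Y=k$, we have $\tilde{\bm\sigma}=\bm\sigma$ or $\tilde{\bm\sigma}=-\bm\sigma$ with equal probabilities, and the products $\sigma_i\sigma_{i'}$ are fixed. Therefore $(T_k)_{jl}=\pm\kappa(b)\kappa(b')/2$, and
\[
w_{j,l}=|\kappa(b)\kappa(b')|/2 .
\]

Since $|\Psi(X_i)|$ is uniform on $(0,1)$, we get $\kappa(1)=1-2\Psi(t)^2=\sqrt{2\delta}$. Every couple within $J$ thus has score $\delta$.

Next, $\Psi(t)\le1/\sqrt2<\Psi(1.1)$, so $t<1.1$ and
\[
\E[g_t(X_i)X_i]=2\varphi(0)\big(2e^{-t^2/2}-1\big)>0.073 .
\]
Put $a=\beta/\sqrt{2-\beta^2}$, which lies in $[\beta/\sqrt2,1/5]$. We have $|\Psi(y)-2\varphi(0)y|\le\varphi(0)|y|^3/3$ and $\E|X_i|^3<1.6$. These bounds give
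\[
\kappa(\beta)\ge4\varphi(0)\,a\,\big(0.073-1.6\,a^2/6\big)\ge\beta/15 .
\]
Two proxies from different blocks therefore have score at least $\beta^2/450=2\delta$. There are $\binom h2m^2\ge(hm)^2/4$ such couples, and $hm\ge c\min\{h\lambda/\delta,p\}$. Either $h\ge\min(q,\log K)$ or $h=\lfloor p/2\rfloor$. In both cases the number of such couples is at least $cD_2$.

\medskip\noindent\emph{Proof of ii.}
Under (A3) we have $\bm s=\sgn\bm Z$, where
\[
\bm Z=\frac{R\bm G-\tilde R\tilde{\bm G}}{(R^2+\tilde R^2)^{1/2}}\sim\mathcal N(0,\Sigma).
\]
Thus $T=T(\Sigma)$. Let $E_k=\{Y=\tilde Y=k\}$. We bound the right side of (\ref{mink}) in two ways.

\medskip\noindent\emph{The bound in terms of $K$.}
We use F\"ollmer's theorem \citep[Theorem 2 and Lemma 10]{Le}. Suppose that a law $\nu$ on $\mathbb R^p$ has finite relative entropy $\mathcal H$ with respect to $\mathcal N(0,I_p)$. Then some filtered probability space carries a standard Brownian motion $\bm B^0$ and a progressively measurable process $\bm u^0$ such that
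\[
\bm B^0(1)+\int_0^1\bm u^0dt\sim\nu,\qquad\E\int_0^1|\bm u^0|^2dt=2\mathcal H .
\]
Let $\nu$ be the law of $\Sigma^{-1/2}\bm Z$ given $E_k$. Its density with respect to $\mathcal N(0,I_p)$ is at most $\pi_k^{-2}$, so $\mathcal H\le2\log(1/\pi_k)$. Apply Lemma \ref{L3} with $\bm B=\Sigma^{1/2}\bm B^0$ and $\bm u=\Sigma^{1/2}\bm u^0$, for which $\mathcal E\le4\lambda\log(1/\pi_k)$. We obtain
\[
\sum_k\pi_k\|T_k-T\|_F\le C\lambda\sum_k\pi_k\big(1+\log(1/\pi_k)\big)\le C\lambda\log K .
\]

\medskip\noindent\emph{The bound in terms of $q$.}
We may assume that $J$ is nonempty. Write $\bm G=\Lambda\bm\zeta+\bm G^\circ$, where $\bm\zeta=\Sigma_{JJ}^{-1/2}\bm G_J$ is standard normal and $\bm G^\circ$ is independent of $\bm\zeta$. Then $\Lambda\Lambda^\top+\operatorname{Cov}(\bm G^\circ)=\Sigma$.

The scores depend only on the law of $(\bm X,Y)$. By (A4) we may therefore generate $Y$ from $\bm X_J$ and independent randomness. Then $\bm G^\circ$ is independent of $(R,\bm\zeta,Y)$. Consequently
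\[
\bm Z=\Lambda\bm\eta+\bm Z^\circ,\qquad\bm\eta=\frac{R\bm\zeta-\tilde R\tilde{\bm\zeta}}{(R^2+\tilde R^2)^{1/2}},
\]
where $\bm Z^\circ$ has the law of $\bm G^\circ$ and is independent of $(\bm\eta,Y,\tilde Y)$.

Let $\mu_k=\E[|\bm\eta|^2\mid E_k]$. Since $|\bm\eta|^2\le|\bm\zeta|^2+|\tilde{\bm\zeta}|^2$, we have $\mu_k\le2\E[|\bm\zeta|^2\mid Y=k]$, and so $\sum_{k=1}^K\pi_k\mu_k\le2q$. To treat the pooled matrix at the same time, let $E_0$ be the sure event, let $T_0=T$, and let $\mu_0=\E|\bm\eta|^2\le q$.

Let $I$ be the set of indices $j$ with $\operatorname{Var}(G_j^\circ)\ge1/2$. It is disjoint from $J$, and
\[
|I^c|\le2\operatorname{trace}(\Lambda\Lambda^\top)\le2\lambda q .
\]
The $I^c\times I^c$ block of $T_k$ thus has Frobenius norm at most $2\lambda q$. If $I$ is empty, this finishes the proof.

Otherwise, the correlation matrix $\Sigma^\circ$ of $\bm G^\circ_I$ is nonsingular, with norm at most $2\lambda$. Conditionally on $E_k$, apply Lemma \ref{L3} to $\Sigma^\circ$ with the drift
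\[
u_j=(\Lambda\bm\eta)_j\big/\operatorname{Var}(G_j^\circ)^{1/2},\qquad j\in I .
\]
This drift is constant in time and independent of the Brownian motion, and it has $\mathcal E\le2\lambda\mu_k$. Together with $\|T(\Sigma^\circ)\|\le2\lambda$, the lemma gives
\[
\|(T_k)_{II}-T(\Sigma^\circ)\|_F\le C\lambda(1+\mu_k),\qquad\|(T_k)_{II}\|\le C\lambda(1+\mu_k).
\]
For $j\notin I$, Cauchy--Schwarz gives $|\E[s_j\bm s_I\mid E_k]|^2\le\|(T_k)_{II}\|$. Each off-diagonal block of $T_k$ therefore has squared Frobenius norm at most $C\lambda^2q(1+\mu_k)$.

Let $T^*$ equal $T(\Sigma^\circ)$ on $I\times I$ and zero elsewhere. Combining the four blocks, $\|T_k-T^*\|_F\le C\lambda(q+\mu_k)$ for $k=0,\dots,K$. Hence
\[
\sum_{k=1}^K\pi_k\|T_k-T\|_F\le C\lambda\sum_{k=1}^K\pi_k\,(2q+\mu_0+\mu_k)\le C\lambda q .
\]
The two bounds and (\ref{mink}) prove ii. \done

\end{document}
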